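# Kernel Regression When Design and Errors Have Different Memory: Critical Bandwidth and Exact Rate Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel regression estimator with bandwidth of order $n^{-\theta}$ is studied for stationary data. The design and the errors have separate polynomial dependence exponents, the response has $s>1$ moments, and no joint densities are assumed. For kernels satisfying a Fourier integrability condition and a tail condition, we find the critical $\theta$ for uniform strong consistency. For Hölder regression functions of order at most one we also find the exact worst-case exponent of the uniform rate. When the errors have sufficiently short memory, as in autoregression, both depend on the tail of the kernel, and the estimator can be consistent although the density estimator in its denominator is not.

*Keywords.* Kernel regression, uniform strong consistency, autoregression, self-normalization.
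*AMS subject classifications.* Primary 62G08, 62G20; Secondary 60F15.

## 1. Introduction

Let $\{(X_i,Y_i)\}$ be strictly stationary with values in $\mathbb R^d\times\mathbb R$. We study the estimation of $r(x)=\mathbb E(Y\mid X=x)$, uniformly on a compact set $S$, by

$$r_n(x)=\frac{\sum_{i=1}^nY_iK((x-X_i)/h)}{\sum_{i=1}^nK((x-X_i)/h)},\qquad h\sim cn^{-\theta},$$

where $0/0=0$. Kim and Kim (2002, Theorem 2.1) obtained uniform strong consistency when $Y$ has all moments, the kernel and the marginal quantities are Hölder of order $\beta$, and the pairs are $\alpha$-mixing at rate $k^{-p}$ with

$$p>\frac{9\{1+\theta d(d+\beta)/\beta\}\theta d}{2(1-\theta d)^2}.\tag{1.1}$$

They left autoregression aside as requiring another approach.

Hansen (2008) and Kristensen (2009) reach the uniform rate of independent data, under conditions on joint densities and conditional moments and with a sufficiently large mixing exponent. Andrews (1995) and Li, Lu and Linton (2012) treat near epoch dependence. Closest to the present work are papers that separate the design from the errors. Johannes and Subba Rao (2007) give pointwise upper bounds with two dependence exponents when the errors are independent of the design. For martingale errors, Delattre and Gaïffas (2011) give pointwise bounds in terms of the occupation time, and Wang and Chan (2014) give uniform bounds that take a bound on the design sums as an input.

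Here the design has a dependence exponent $p$, the errors have an exponent $q$, and the kernel decays like $\|y\|^{-\eta}$. Under the assumptions of Section 2 we find a number $\Theta$ such that uniform strong consistency holds for $\theta d<\Theta$ and can fail for $\theta d>\Theta$. When $Y$ has all moments,

$$\Theta=\begin{cases}\min\Big\{q,\dfrac p{p+1}\Big\},&q\le p,\\[2ex]\Big(1-\dfrac d\eta\Big)\dfrac p{p+1}+\dfrac d\eta\,\dfrac q{q+1},&q\ge p.\end{cases}\tag{1.2}$$

Jointly mixing data correspond to the diagonal $q=p$. For $q>p$ and $\eta<\infty$, the range (1.2) extends past $p/(p+1)$, where the kernel density estimator can already fail. This part of the range cannot be reached by proving consistency of numerator and denominator separately. To our knowledge neither this threshold nor the rate exponent below has been determined before.

Section 2 states and discusses the results, and Section 3 proves them.

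## 2. Theoretical Results

Index the sequence by $\mathbb Z$. Put $\varepsilon_i=Y_i-r(X_i)$ and $\mathcal F_i=\sigma((X_j,Y_j):j\le i)$. For $k\ge1$ define

$$\gamma_X(k)=\sup_{|g|\le1}\mathbb E\big|\mathbb E(g(X_k)\mid X_j,\,j\le0)-\mathbb Eg(X_k)\big|,\qquad
\gamma_\varepsilon(k)=\sup_{|g|\le1}\mathbb E\big|\mathbb E(\varepsilon_kg(X_k)\mid\mathcal F_0)\big|.$$

Let $\alpha(k)$ be the strong mixing coefficient of the pairs. The standard inequality $|\mathrm{Cov}(U,V)|\le C\|U\|_\infty\|V\|_s\,\alpha^{1-1/s}$ (see Rio, 2017), with $U$ the sign of the conditional expectation, gives

$$\gamma_X(k)\le C\alpha(k),\qquad\gamma_\varepsilon(k)\le C\|\varepsilon_0\|_s\,\alpha(k)^{1-1/s}.\tag{2.1}$$

If $\mathbb E(Y_i\mid X_i,\mathcal F_{i-1})=r(X_i)$, as in autoregression, then $\gamma_\varepsilon\equiv0$.

In the following assumptions, the value $\infty$ for $s$, $p$ or $q$ means that the condition holds for every finite value.

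**(B1)** $K\ge0$ is Hölder continuous and $K(0)>0$. Either $K(y)\asymp(1+\|y\|)^{-\eta}$ for some $\eta\in(d,\infty)$, or $K$ decays faster than every power, in which case we put $\eta=\infty$. Moreover $K(y)=\int e^{\mathrm i\langle z,y\rangle}\hat K(z)\,dz$ with
$$\|K\|_*=\int\sup_{1\le t\le2}|\hat K(tz)|\,dz<\infty.$$

**(B2)** $P(\|X-x\|\le t)\asymp t^d$ uniformly in $x\in S$ and $0<t\le1$, and $r$ is continuous at each point of $S$.

**(B3)** $\mathbb E|Y|^s<\infty$, where $1<s\le\infty$.

**(B4)** $h=h_n\sim cn^{-\theta}$, where $0<\theta<1/d$.

**(B5)** $\gamma_X(k)=O(k^{-p})$, where $0\le p\le\infty$. For $p=0$ we require that $\{X_i\}$ be ergodic.

**(B6)** $\gamma_\varepsilon(k)=O(k^{-q})$, where $0<q\le\infty$.

Assumption (B1) holds for $(1+\|y\|^2)^{-\eta/2}$, for the Gaussian kernel, and for products of triangular or Epanechnikov kernels. Set

$$\sigma=1-\frac1s,\qquad\pi=\frac p{p+1},\qquad\bar q=\max(q,\sigma p),$$

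$$\frac1\kappa=\frac1\sigma+\frac1q,\qquad\frac1{\bar\kappa}=\frac1\sigma+\frac1{\bar q},\qquad b=1-\frac2s-\frac\sigma{\bar q}=\sigma\Big(2-\frac1{\bar\kappa}\Big),$$

with limiting values for infinite parameters. The critical value is

$$\Theta=\min\Big\{\nu_*,\ \Big(1-\frac d\eta\Big)\pi+\frac d\eta\,\nu_*,\ \frac\kappa{1-\kappa}\Big\},\qquad\nu_*=\min\Big\{\bar\kappa,\frac1{2-b}\Big\}.$$

For $s=\infty$ this is (1.2).

**Theorem 2.1.** *Assume (B1)–(B6). If $\theta d<\Theta$, then*
$$\sup_{x\in S}|r_n(x)-r(x)|\to0\quad a.s.$$

To state the rate, let
$$\nu=\theta d+(\eta/d-1)(\theta d-\pi)_+,$$
with $\infty\cdot0=0$. The denominator of $r_n$ will turn out to be at least $n^{1-\nu-o(1)}$. Define

$$\lambda_0=\min(\beta,\eta-d)\min(\theta,\pi/d),\quad\lambda_1=\bar\kappa-\nu,\quad\lambda_2=\frac{1-(2-b)\nu}2,\quad\lambda_3=\kappa-(1-\kappa)\theta d.$$

Then $\min(\lambda_1,\lambda_2,\lambda_3)$ is positive if $\theta d<\Theta$ and negative if $\theta d>\Theta$.

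**Theorem 2.2.** *Assume (B1)–(B6), $p>0$ and $\theta d<\Theta$. Let $r$ be Hölder of order $\beta\in(0,1]$ on a neighbourhood of $S$, and put $\lambda=\min(\lambda_0,\lambda_1,\lambda_2,\lambda_3)$. Then for every $\delta>0$,*
$$\sup_{x\in S}|r_n(x)-r(x)|=o(n^{-\lambda+\delta})\quad a.s.$$

Neither $\Theta$ nor $\lambda$ can be increased.

**Theorem 2.3.** *Fix $s,p,q$, a point $x_0\in S$, a kernel satisfying (B1) and bandwidths satisfying (B4).*

*(a) If $\theta d>\Theta$, there is a sequence satisfying (B1)–(B6), with constant $r$, for which $r_n(x_0)$ does not converge to $r(x_0)$ in probability.*

*(b) If $p>0$, $\theta d<\Theta$, $\beta\in(0,1]$ and $\delta>0$, there is a sequence satisfying the assumptions of Theorem 2.2 for which*
$$\limsup_nP\big(|r_n(x_0)-r(x_0)|\ge n^{-\lambda-\delta}\big)\ge1/10.$$

*(c) In (a) and (b), $X$ can be taken Gaussian. If $q\ge\sigma p$, the pairs can be taken $\alpha$-mixing with $\alpha(k)=O(k^{-p})$. If $d=1$, $s=q=\infty$ and $K$ is even, the example in (a) can be taken to be an autoregression $Y_i=X_{i+1}$ with martingale difference innovations.*

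In the following range the Fourier condition can be dropped.

**Theorem 2.4.** *Assume (B2)–(B6) with $s=\infty$ and $\theta d<\min(q,\pi)$. Let $K$ be Hölder continuous with $K(0)>0$ and $0\le K(y)\le C(1+\|y\|)^{-\eta}$ for some finite $\eta>d$. Then the conclusion of Theorem 2.1 holds.*

**Remark 2.1.** The assumptions of Kim and Kim (2002) on the data imply (B2), (B3), (B5) and, by (2.1), (B6) for every $q<p$. For the kernels of Theorem 2.4, condition (1.1) is therefore replaced by $p>\theta d/(1-\theta d)$. In their example, with $d=\beta=1$ and $\theta$ just below $1/2$, the requirement $p>18$ becomes $p\ge1$. Under (B1) with $\eta\ge d+1$, Theorem 2.2 makes the pointwise rate of their Theorem 2.2 uniform and almost sure, up to a factor $n^\delta$. Their tail condition on $K$ is an integral one, and it admits kernels with sparse distant spikes that are not covered here.

**Remark 2.2.** For an autoregression with all moments, $\Theta=1-(1-d/\eta)/(p+1)$. For example, with $d=p=1$ the critical $\theta$ is $1/2$ for the Gaussian kernel and $3/4$ for the Cauchy kernel. A dependent design may leave a ball of radius about $n^{-\pi/d}$ empty. If $h$ is much smaller than this radius, the density estimator collapses at the centre. A polynomial tail still lets $r_n$ average the many observations just outside the ball.

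**Remark 2.3.** Let $s=\infty$, $\eta\ge d+\beta$ and $q\ge\max(p,1)$. The choice $\theta=1/\{2\beta+d(1+1/q)\}$ gives $\lambda=\beta\theta$, provided $\theta d<\pi$. In this range it is the memory of the errors that enlarges the bandwidth. For autoregression, the bandwidth and rate exponent of independent data are retained as soon as $p>d/(2\beta)$. This addresses the question in Remark 2.2 of Kim and Kim (2002). For $d=1$, the same restriction on $p$ appears in Proposition 1 of Delattre and Gaïffas (2011), for estimation at one point under absolute regularity.

**Remark 2.4.** The case $\theta d=\Theta$ and factors $n^{o(1)}$ are not decided here. Theorem 2.3 concerns $r_n$ and is not a minimax bound over all estimators. Additional conditions, such as those of Hansen (2008), can give faster rates.

## 3. Proofs

We rescale $K$ so that $K\le1$. The exponents are continuous at infinite values of $s,p,q$, so for the upper bounds we take these three parameters finite.

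Throughout, $N$ is a large power of two and $N/2<n\le N$. We write $K_i=K((x-X_i)/h_n)$ and $D_n(x)=\sum_{i\le n}K_i$. The notation $U\preceq V$ means that for each $\delta>0$, almost surely, $U\le N^\delta V$ for all large $N$, uniformly in the other indices. Events of probability $O(N^{-\delta}\log^CN)$ occur for only finitely many such $N$. Let $S_N\subset S$ be a net of polynomial cardinality, so fine that moving $x$ to a nearest net point changes each kernel value considered by at most $N^{-2}$.

The first lemma rests on the inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$, used for example by Cesa-Bianchi, Mansour and Stoltz (2007).

**Lemma 3.1.** *Let $(\mathcal H_j)$ be a filtration.*

*(a) If $\zeta_1,\dots,\zeta_m$ are adapted and $|\zeta_j|\le1/2$, then for every integer $L\ge1$ and $t>0$,*
$$P\Big(\Big|\sum_j\{\zeta_j-\mathbb E(\zeta_j\mid\mathcal H_{j-L})\}\Big|>\sum_j\zeta_j^2+Lt\Big)\le2Le^{-t}.$$

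*(b) Consider at most $N^A$ adapted sequences of length at most $N$ with a common envelope, $|\zeta_j|\le G_j$. Suppose $\sum_j\mathbb EG_j^a\le\Delta^a$, where $a\ge1$ and $\Delta>0$, and let $0<\delta<1$. Outside an event of probability $CN^{-\delta}$, all the sequences satisfy*
$$\Big|\sum_j\{\zeta_j-\mathbb E(\zeta_j\mid\mathcal H_{j-1})\}\Big|\le CN^\delta\Big\{\Delta+\Big(\sum_j\zeta_j^2\Big)^{1/2}\Big\},$$
*where $C=C(A,\delta)$. If $a\le2$, the square root term may be omitted.*

*Proof.* (a) The product of the variables $\exp\{\pm\zeta_j\mp\mathbb E(\zeta_j\mid\mathcal H_{j-L})-\zeta_j^2\}$ over one residue class modulo $L$ has mean at most one. Apply Markov's inequality to each class and sign, and add.

(b) Take $\Delta=1$ and put $\tilde\zeta_j=\zeta_j1(|\zeta_j|\le1)$. The discarded parts contribute at most $\sum_j\{G_j^a+\mathbb E(G_j^a\mid\mathcal H_{j-1})\}$, which has mean at most 2. Let $v=\sum\tilde\zeta_j^2\le N$. Apply (a) with $L=1$ and $t=(A+2)\log N$ to all the sequences $2^{-k}\tilde\zeta$, $1\le k\le N$. With probability at least $1-2/N$, every centred sum of the $\tilde\zeta_j$ is bounded by
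$$\min_k(2^{-k}v+2^kt)\le3t(1+\sqrt v).$$
If $a\le2$, then $v\le\sum G_j^a$, which has mean at most one. Markov's inequality finishes the proof. □

The next lemma uses the Fourier device of Bierens (1983) and Andrews (1995), applied here to conditional expectations.

**Lemma 3.2.** *Let $\|\phi\|_*<\infty$, $h_0>0$ and $\phi_k=\phi((x-X_k)/h)$. With maxima over any finite set of pairs $(x,h)\in\mathbb R^d\times[h_0,2h_0]$,*
$$\mathbb E\max|\mathbb E(\varepsilon_k\phi_k\mid\mathcal F_0)|\le2^{d+1}\|\phi\|_*\gamma_\varepsilon(k),$$
$$\mathbb E\max|\mathbb E(\phi_k\mid X_j,\,j\le0)-\mathbb E\phi_k|\le2^{d+1}\|\phi\|_*\gamma_X(k).$$

*Proof.* For $h=th_0$ we have $\phi_k=t^d\int e^{\mathrm i\langle z,x-X_k\rangle/h_0}\hat\phi(tz)\,dz$. The first maximum is therefore at most
$$2^d\int\sup_{1\le t\le2}|\hat\phi(tz)|\,\big|\mathbb E(\varepsilon_ke^{-\mathrm i\langle z,X_k\rangle/h_0}\mid\mathcal F_0)\big|\,dz.$$
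Take expectations, separating real and imaginary parts. The second bound is proved in the same way. □

For an interval $J$ of integers put
$$\bar D_J=\max_{N/2<n\le N}\ \max_{x\in S_N}\sum_{i\in J}K_i.$$

**Lemma 3.3.** *Let $p>0$ and $\delta>0$.*

*(a) Almost surely, for large $N$, all $x\in S$ and all $t\in[N^{\delta-\pi/d},1]$,*
$$cnt^d\le\#\{i\le n:\|X_i-x\|\le t\}\le Cnt^d.$$

*(b) If $|J|=l\le N$, $t\ge N^\delta\max(lN^{-\theta d},1)$ and $0\le\tau\le p$, then*
$$\mathbb E\,\bar D_J^{1+\tau}1(\bar D_J>t)\le C(\log N)^{p+1}\,l\,t^{\tau-p}.$$

*Proof.* Let $0\le\phi\le1$, $\|\phi\|_*<\infty$ and $l,L\le N$. Consider polynomially many pairs $(x,h)$ whose bandwidths have bounded ratios. Apply Lemma 3.1(a) to $\phi_i/2$, with the filtration of the design, and then Lemma 3.2. With probability at least $1-N^{-p}$, for all these pairs and all $k\le l$,

$$\Big|\sum_{i\le k}(\phi_i-\mathbb E\phi_i)\Big|\le\frac12\sum_{i\le k}\phi_i+CL\log N+\Gamma,\tag{3.1}$$

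where $\Gamma\ge0$ does not depend on $(x,h,k)$ and $\mathbb E\Gamma\le ClL^{-p}$.

For (a), take $\phi$ smooth, supported in the unit ball and equal to one on the ball of radius $1/2$. Use (3.1) for each dyadic bandwidth $t$ in the stated range, up to constant factors, with $x\in S_N$, $l=N$ and $L=\lceil N^{1-\pi}\rceil$. Then $L\log N+\Gamma\preceq N^{1-\pi}$, whereas $n\mathbb E\phi_i\asymp nt^d\ge cN^{1-\pi+d\delta}$. Hence $\sum_{i\le n}\phi_i\asymp nt^d$, which gives (a).

For (b) we may assume $t\le l$. Take $\phi=K$ and $L=\lfloor ct/\log N\rfloor$ with $c$ small. Summation over dyadic shells gives $\mathbb EK_i\le Ch_n^d$, so (3.1) implies $\bar D_J\le t/2+2\Gamma$. Thus $\bar D_J1(\bar D_J>t)\le4\Gamma$ outside the exceptional event, on which we use $\bar D_J\le l$. It follows that
$$\mathbb E\bar D_J1(\bar D_J>t)\le C(\log N)^p\,l\,t^{-p}.$$
Sum over the ranges $2^kt<\bar D_J\le2^{k+1}t$. □

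The main tool bounds the error sum in terms of the realized denominator. Its dyadic decomposition is of the kind used by Peligrad and Utev (2005). For a single sum, the exponent $\kappa$ corresponds to the strong laws of Rio (1995) and Dedecker and Merlevède (2008).

**Lemma 3.4.** *Suppose $\nu<\bar\kappa$. Uniformly over $x\in S$ and $u\in[N^{-\nu},1]$ such that $D_n(x)\le Nu$,*
$$\Big|\sum_{i\le n}\varepsilon_iK_i\Big|\preceq Q:=N^{1-\bar\kappa}+N^{1/2}u^{b/2}+N^{1-\kappa(1+\theta d)}.$$

*Proof.* It suffices to treat $x\in S_N$ and dyadic $u$. There are $O(\log N)$ such values of $u$; fix one, and fix a small $\delta>0$. We distinguish two cases.

- *Case I: $q\ge\sigma p$.* Here $\bar q=q$ and $\bar\kappa=\kappa$. Put $\omega=1$.
- *Case II: $q<\sigma p$.* Here $\bar\kappa=\sigma\pi$, so $\nu=\theta d<\pi$. Put $\omega=N^{\delta-\theta d}$.

Let $t_0=N^\delta$ if $\bar\kappa\le1/2$, and $t_0=N^\delta u^{-\sigma/\bar q}$ otherwise. Let $l_0$ be the least power of two with $l_0\omega\ge t_0$, so that $l_0\omega\le2t_0$. We have $l_0\le N$. In Case I this follows from $u\ge N^{-\kappa}$ and $\kappa/q<1$, and in Case II from $\theta d(1+1/p)<1$.

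*Step 1: decomposition.* For dyadic $l\in[l_0,N]$, divide $(0,N]$ into blocks $J=((j-1)l,jl]$, and set
$$B_J=\sum_{i\in J,\ i\le n}\varepsilon_iK_i,\qquad Z_J=\sum_{i\in J}|\varepsilon_i|^s.$$
A prime on a variable attached to $J$ denotes its conditional expectation given $\mathcal F_{(j-2)l}$. With $P_l=\sum_{|J|=l}B_J'$,

$$\sum_{i\le n}\varepsilon_iK_i=\sum_{|J|=l_0}(B_J-B_J')+\sum_{l_0\le l<N}(P_l-P_{2l})+P_N.\tag{3.2}$$

Separating even and odd blocks turns the first term into two sums of the form in Lemma 3.1(b). The same is true of $P_l-P_{2l}$. Indeed, for $j\in\{2k-1,2k\}$ the variable $B_J'$ is measurable with respect to $\mathcal H_k=\mathcal F_{(2k-2)l}$, and its contribution is $B_J'-\mathbb E(B_J'\mid\mathcal H_{k-1})$. The sequences are indexed by the polynomially many pairs $(n,x)$.

For identically distributed envelopes $G_J$ at scale $l$, write $[G]_a=\{(N/l)\mathbb EG_J^a\}^{1/a}$. Call $G$ *admissible* if $[G]_a\le CN^\delta Q$ for some $a\in[1,2]$. By Lemma 3.1(b), an adapted piece with an admissible envelope contributes at most $CN^{2\delta}Q$, outside an event of probability $CN^{-\delta}$. For the single block in $P_N$, Markov's inequality gives the same conclusion.

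Hölder's inequality yields $|B_J|\le Z_J^{1/s}\bar D_J^\sigma\le U_J+V_J$, where
$$U_J=Z_J^{1/s}(l\omega)^\sigma,\qquad V_J=Z_J^{1/s}\bar D_J^\sigma\,1(\bar D_J>l\omega).$$

*Step 2: $V$ is admissible.* In Case I, $V=0$. In Case II, let $a=\min\{2,1/(1-\bar\kappa)\}<s$ and $\tau=s(a-1)/(s-a)$. Then $\tau\le p$, with equality when $\bar\kappa\le1/2$. By Hölder's inequality and Lemma 3.3(b),
$$[V]_a^a\le\frac Nl(\mathbb EZ_J)^{a/s}\big\{\mathbb E\bar D_J^{1+\tau}1(\bar D_J>l\omega)\big\}^{1-a/s}\le C(\log N)^{p+1}N\,t_0^{(\tau-p)(1-a/s)}.$$
If $\bar\kappa\le1/2$, this gives $[V]_a\le CN^{\delta+1-\bar\kappa}$. Otherwise $a=2$, the exponent of $t_0$ is $-pb<0$, and $t_0^{-pb}\le u^b$. So $V$ is admissible, and by Jensen's inequality so is $V'$.

*Step 3: the variables $B_J'$.* Split $B_J'$ according to whether $V_J'\ge U_J'$. Where this holds the envelope is $2V_J'$. The other piece has envelope
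$$H_J=\min\Big\{2U_J',\ \sum_{i\in J}\max_{n,x}\big|\mathbb E(\varepsilon_iK_i\mid\mathcal F_{(j-2)l})\big|\Big\}.$$
Lemma 3.2 gives $\mathbb EH_J\le Cl^{1-q}$, and Jensen's inequality gives $\mathbb EH_J^s\le Cl(l\omega)^{s-1}$. By interpolation, for $1\le a\le s$,

$$[H]_a^a\le CN\omega^{a-1}\,l^{\,a-1-q(s-a)/(s-1)}.\tag{3.3}$$

If $\kappa\le1/2$, choose $a=1/(1-\kappa)$. The exponent of $l$ vanishes, and $[H]_a\le CN^{1-\kappa}\omega^\kappa\le CN^\delta Q$.

If $\kappa>1/2$, then $s>2$ and we choose $a=2$, which makes the exponent of $l$ negative. In Case I this exponent is $-bq/\sigma$ and $l\ge u^{-\sigma/q}$, so $[H]_2^2\le CNu^b$. In Case II, $[H]_2^2\le CN\omega\le CN^{1+\delta}u\le CN^{1+\delta}u^b$. Thus $H$ is admissible in all cases.

*Step 4: the first term of (3.2).* The piece $B_J1(\bar D_J>l_0\omega)$ has envelope $V_J$. The remaining piece $\zeta_J=B_J1(\bar D_J\le l_0\omega)$ has envelope $U_J$. If $\bar\kappa\le1/2$, then $a=1/(1-\bar\kappa)$ gives $[U]_a\le Ct_0N^{1-\bar\kappa}$, so $U$ is admissible.

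If $\bar\kappa>1/2$, we apply Lemma 3.1(b) with $a=s>2$ and keep the square root. Since $u\ge N^{-\bar\kappa}$ and $1/s+\sigma\bar\kappa/\bar q=1-\bar\kappa$,
$$[U]_s\le CN^{1/s}t_0^\sigma\le CN^{\delta+1-\bar\kappa}.$$
With $D_J=\sum_{i\in J,\,i\le n}K_i$ we have $\zeta_J^2\le2t_0Z_J^{2/s}D_J^{1-2/s}$. Outside an event of probability $CN^{-\delta}$ we have $\sum_JZ_J\le N^{1+\delta}$. Then, whenever $D_n(x)\le Nu$,
$$\sum_J\zeta_J^2\le2t_0\Big(\sum_JZ_J\Big)^{2/s}(Nu)^{1-2/s}\le2N^{1+2\delta}u^b.$$
So this piece also contributes at most $CN^{2\delta}Q$.

Adding over the $O(\log N)$ scales and taking a union over $u$ proves the lemma. □

The proofs of Lemmas 3.3(b) and 3.4 use only the following properties of the kernel: $0\le K\le1$, a Hölder bound, a bound on $\|K\|_*$, and $\mathbb EK_i\le Ch_n^d$. They therefore apply to kernels depending on $N$ for which these bounds are uniform.

**Proof of Theorem 2.1.** Write

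$$r_n(x)-r(x)=\frac{\sum_{i\le n}\varepsilon_iK_i}{D_n(x)}+\frac{\sum_{i\le n}\{r(X_i)-r(x)\}K_i}{D_n(x)}.\tag{3.4}$$

Suppose first that $p>0$, and let $\ell=\max(h,N^{\delta-\pi/d})$ with $\delta$ small. If $\eta<\infty$, every observation within distance $\ell$ of $x$ has weight at least $c(h/\ell)^\eta$. By Lemma 3.3(a), almost surely for large $n$,

$$\inf_{x\in S}D_n(x)\ge cn\,h^\eta\ell^{d-\eta}.\tag{3.5}$$

If $\eta=\infty$, then $\theta d<\pi$, so $\ell=h$. Since $K(0)>0$, Lemma 3.3(a) gives $D_n(x)\ge cnh^d$. In this case read $\eta$ as $d+1$ in (3.5) and in the bias bounds below.

If $p=0$, then $\Theta>0$ forces $\eta<\infty$. Now (3.5) holds eventually for every fixed $\ell\in(0,1)$, with $c$ independent of $\ell$. To see this, cover $S$ by finitely many balls of radius $\ell/2$ centred in $S$ and apply the ergodic theorem.

In all cases $N^{1-\nu}\preceq D_n(x)$. Apply Lemma 3.4 with $u=\max\{D_n(x)/N,N^{-\nu}\}$. In Case I the third term of $Q$ is smaller than the first, and in Case II we have $\nu=\theta d$. Hence

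$$\frac{|\sum_{i\le n}\varepsilon_iK_i|}{D_n(x)}\preceq\frac Q{Nu}\le3N^{-\min(\lambda_1,\lambda_2,\lambda_3)}.\tag{3.6}$$

Let $m(t)=\sup\{|r(y)-r(x)|:x\in S,\ \|y-x\|\le t\}$. By compactness $m(t)\to0$ as $t\to0$. Stationarity gives $\sum_{i\le n}|r(X_i)|=O(n)$ almost surely. By (3.5), the last term of (3.4) is therefore bounded in absolute value by

$$m(t)+O(t^{-\eta}\ell^{\eta-d}).\tag{3.7}$$

Let $n\to\infty$, then $\ell\to0$ if $p=0$, and finally $t\to0$. □

**Proof of Theorem 2.2.** By (3.6) only the last term of (3.4) remains. Fix $t$ so small that $r$ is Hölder within distance $t$ of $S$. Observations at distance at most $\ell$ from $x$ contribute $O(\ell^\beta)$. Those at distance more than $t$ contribute $O(\ell^{\eta-d})$, as in (3.7). By Lemma 3.3(a) and (3.5), the dyadic shells in between contribute at most
$$C\ell^{\eta-d}\sum_{k\ge0:\,2^k\ell\le t}(2^k\ell)^{d+\beta-\eta}\le C\ell^{\min(\beta,\eta-d)}\log N.$$
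Since $\delta$ in the definition of $\ell$ is arbitrary, the whole term is $\preceq N^{-\lambda_0}$. □

**Proof of Theorem 2.3.** Infinite parameter values are allowed again. By translation take $x_0=0$. Let $\mu$ be the standard Gaussian law and $\mathbb B(t)$ the ball of radius $t$ about the origin. Choose $c_0\in(0,1)$ with $K\ge c_0$ on $\mathbb B(c_0)$. Chains with long holding times are a standard source of counterexamples under mixing; see Doukhan, Massart and Rio (1994). We superpose infinitely many of them.

*Step 1: one chain.* A $(w,T)$-chain is a stationary Markov chain $W$ on $\{-1,0,1\}$ with marginal law $(w/2,1-w,w/2)$. At each step it is redrawn from this law with probability $1/T$, and otherwise it stays put. Thus $\mathbb E(W_k\mid W_0)=(1-1/T)^kW_0$. The mean total variation distance between the law of $W_k$ given $W_0$ and the marginal law is at most $2w(1-1/T)^k$.

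A *run* is an interval between successive redraws on which $W\ne0$. Let $R$ count the runs meeting $[1,n]$, and let $n^+$ count the times in $[1,n]$ with $W_i\ne0$. Then $\mathbb ER\le w(1+n/T)$, $\mathbb En^+=nw$ and $\mathrm{Var}\,n^+\le2nwT$. So if $nw\ge80T$,

$$P(n^+\ge nw/2,\ R\le20nw/T)\ge0.8.\tag{3.8}$$

Given the redraw times and $|W|$, the signs of the runs are independent and symmetric. For such signs the Paley–Zygmund inequality gives

$$P\Big(\Big|\sum\pm a_k\Big|\ge\tfrac12\Big(\sum a_k^2\Big)^{1/2}\Big)\ge\tfrac3{16}.\tag{3.9}$$

*Step 2: superposition.* Let $A_1,A_2,\dots$ be disjoint sets of total $\mu$-mass at most $1/2$, and let $A_0$ be the complement of their union. Take independent $(w_j,T_j)$-chains $W^j$, where
$$w_j=\frac{\mu(A_j)}{1-\sum_{k>j}\mu(A_k)}\in[\mu(A_j),2\mu(A_j)].$$
Let $I_i$ be the largest $j$ with $W_i^j\ne0$, or $0$ if there is none. A telescoping product shows that $P(I_i=j)=\mu(A_j)$. Given the chains, draw the $X_i$ independently from $\mu(\cdot\mid A_{I_i})$. For constants $M_j\ge0$, put $Y_i=M_jW_i^j$ if $I_i=j\ge1$, and $Y_i=0$ otherwise. The sequence is stationary, $X_i\sim\mu$ and $r=0$.

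The Markov property and the independence of the chains give
$$\alpha(k)\le2\sum_jw_j(1-1/T_j)^k,\qquad\gamma_\varepsilon(k)\le\sum_jw_jM_j(1-1/T_j)^k.$$
For the second bound, note that given all variables up to time $0$, the mean of $W_k^j1(I_k=j)$ is $\mathbb E(W_k^j\mid W_0^j)\prod_{m>j}P(W_k^m=0\mid W_0^m)$. In particular $\alpha(k)\to0$. Furthermore (B3), (B5), (B6) and $\alpha(k)=O(k^{-p})$ all hold if

$$\sum_jw_jM_j^s+\sum_{j:T_j>1}w_jT_j^p+\sum_{j:T_j>1}w_jM_jT_j^{\bar q}<\infty,\tag{3.10}$$

where an infinite exponent stands for every finite one.

*Step 3: choice of the sets.* We work along a rapidly increasing sequence $n=n_j$.

If $\theta d>\pi$, fix $\pi'\in(\pi,\theta d)$ and put $\rho=\rho_j=n^{-\pi'/d}$. We call this the *gap case*. Here
$$\mathbb EK(-X/h)1(\|X\|>\rho)\le Ch^\eta\rho^{d-\eta}\asymp n^{-\nu'},\qquad\nu'=\theta d+(\eta/d-1)(\theta d-\pi'),$$
where an infinite $\eta$ is replaced by an arbitrarily large finite one. If $\theta d\le\pi$, put $\rho=h$ and $\nu'=\theta d$, so that $\mathbb EK(-X/h)\le Cn^{-\nu'}$. In both cases $\nu'\in[\theta d,\nu]$ can be taken arbitrarily close to $\nu$.

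Let $c_1$ be a small constant, and suppose that $v$ and $L$, depending on $n$, satisfy

$$80/n\le v\le c_1h^d,\qquad1\le L\le\min(nv/80,L^*),\qquad L^*=\max(1,v^{-\sigma/\bar q}/\log n).\tag{3.11}$$

Put $M=v^{-1/s}/\log n$ if $s<\infty$, and $M=1$ otherwise. Let $A_{2j}$ be a spherical shell of mass $v$ in $\mathbb B(c_0h)\setminus\mathbb B(\rho_{j+1})$, with $T_{2j}=L$ and $M_{2j}=M$. In the gap case let $A_{2j-1}$ be the rest of $\mathbb B(\rho_j)\setminus\mathbb B(\rho_{j+1})$, with $T_{2j-1}=n^{1-\pi}$ and $M_{2j-1}=0$. Otherwise let $A_{2j-1}$ be empty.

The terms of (3.10) with index $2j$ tend to zero by (3.11), and those with index $2j-1$ are zero or $O(n^{\pi-\pi'})$. So if $n_j$ increases fast enough, then (3.10) holds and $n_j\mu(\mathbb B(\rho_{j+1}))\to0$.

With probability tending to one, all chains of index greater than $2j$ vanish on $[1,n]$. So does chain $2j-1$, whose expected number of runs is $O(n^{\pi-\pi'})$. By Markov's inequality and (3.8), the following then hold together with probability at least $0.6$ for large $j$: these chains vanish, chain $2j$ satisfies the event in (3.8), and $D_n(0)\le Cn(v+n^{-\nu'})$.

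Condition on everything except the signs of the runs. The numerator of $r_n(0)$ is then a sum as in (3.9). The runs of chain $2j$ alone give $\sum a_k^2\ge(c_0Mn^+)^2/R\ge cM^2nvL$. Thus, with probability at least $1/10$,

$$|r_n(0)|\ge\frac{cM\sqrt{nvL}}{n(v+n^{-\nu'})}.\tag{3.12}$$

*Step 4: the exponents $\lambda_1$ and $\lambda_2$.* Put $a_1=\bar\kappa/\sigma=(1+\sigma/\bar q)^{-1}$.

Suppose $\nu<a_1$, which is always so when $\theta d<\Theta$. Take $v=n^{-a}$ with $\nu<a<a_1$, and $L=L^*$. Then (3.11) holds, and the bound (3.12) is $n^{-\{(1+ab)/2-\nu'\}-o(1)}$. As $\nu'\to\nu$, the quantity in braces tends to $\lambda_1$ when $a\to a_1$, and to $\lambda_2$ when $a\to\nu$. This proves (b) for these two exponents, and (a) when one of them is negative.

Next suppose $\nu\ge a_1$ and $\min(\lambda_1,\lambda_2)<0$, that is, $\nu>\nu_*$. If $\nu>a_1$, arrange $\nu'>a_1$ and put $a=\nu'$. If $\nu=a_1$, then $s<\infty$, because $\nu_*=a_1$ for $s=\infty$. In that case choose $a>a_1$ and $\nu'$ with $a-\nu'<\theta d/s$. Take $v=\max(80/n,c_2n^{-a})$ with $c_2$ small, and $L=nv/80$. Since $a>a_1$, (3.11) holds. The bound (3.12) is at least $cMn^{\nu'-a}$, which is bounded away from zero. This proves (a) whenever $\min(\lambda_1,\lambda_2)<0$.

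*Step 5: the exponent $\lambda_3$.* Only the case $\lambda_3<\lambda_1$ is needed, and it forces $q<\sigma p$. Put $a_0=(q-\sigma\theta d)/(q+\sigma)$, so that $\lambda_3=\sigma(a_0+\theta d)-\theta d$. Since $\lambda_1\le\sigma-\theta d$, we have $a_0<1-\theta d$. Choose $a\ge0$ with $a_0<a<1-\theta d$.

Let the $X_i$ now be independent with law $\mu$, and let $A_j=\mathbb B(c_0h_{n_j})\setminus\mathbb B(c_0h_{n_{j+1}})$. Take $(w_j,T_j)$-chains, independent of each other and of the design, with $w_j=n_j^{-a}/2$ and $T_j=n_jw_j/80$. Define $M_j$ as in Step 3 from $v_j=w_j\mu(A_j)\asymp n_j^{-a-\theta d}$, and set
$$Y_i=\sum_jM_jW_i^j\,1(X_i\in A_j).$$
Then $r=0$ and $\gamma_\varepsilon(k)\le Ck^{-q}\sum_jv_jM_jT_j^q$. The summands tend to zero because $a>a_0$, so (B3) and (B6) hold for a sufficiently sparse sequence $n_j$.

Since $n_jv_j\to\infty$, (3.8) shows that the following hold together with probability at least $0.6$ for large $j$: chain $j$ has at most $1600$ runs, at least $cnv_j$ indices $i\le n$ have both $W_i^j\ne0$ and $X_i\in A_j$, and $D_n(0)\le Cnh^d$. By (3.9), $|r_n(0)|\ge cM_jn^{-a}$ with probability at least $1/10$.

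If $a_0\ge0$, let $a\downarrow a_0$. The decay exponent $a-(a+\theta d)/s$ of this bound then tends to $\lambda_3$. If $a_0<0$, then $\lambda_3<0$, and $a=0$ gives inconsistency. This completes (a), and proves (b) for $\lambda_3$.

*Step 6: the exponent $\lambda_0$.* Use the design of Step 3 with every $A_{2j}$ empty, and let $Y_i=r(X_i)$, where $r(x)=\min(\|x\|^\beta,1)$. The events used below hold together with probability at least $1/2$ for large $j$.

In the gap case, $\theta d<\Theta$ forces $\eta<\infty$. The ball $\mathbb B(\rho)$ contains no observation, so $r_n(0)\ge\rho^\beta$. In the other case the design is independent, $D_n(0)\le Cnh^d$, and at least $cnh^d$ observations satisfy $c_0h/2\le\|X_i\|\le c_0h$. So again $r_n(0)\ge c\rho^\beta$.

If $\eta<\infty$, we also have $D_n(0)\le Cnh^\eta\rho^{d-\eta}$ in both cases. By ergodicity at least $cn$ observations satisfy $1\le\|X_i\|\le2$, and so $r_n(0)\ge c\rho^{\eta-d}$. Taking $\pi'$ close to $\pi$ completes (b). In the gap case $D_n(0)/(nh^d)\to0$ in probability along $n_j$, which is the failure of density estimation mentioned in Section 1.

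*Step 7: autoregression.* Only the last assertion of (c) remains. There $\nu>a_1=1$, and Step 4 gives $v=80/n$ and $L=1$. Keep that design and put $Y_i=X_{i+1}$. All the sets $A_j$ are symmetric, so given the chains and $\{|X_i|\}$, the signs of the $X_i$ are independent and symmetric. Hence $\mathbb E(X_{i+1}\mid X_i,X_{i-1},\dots)=0$.

Since $L=1$, the variable $W_i^{2j}$ is independent of $X_{i+1}$. The probability that some $i\le n$ has $W_i^{2j}\ne0$ and $|X_{i+1}|<c$ is thus at most $160P(|X|<c)$, which is less than $0.05$ for small $c$. On the rest of the event of Step 3, $D_n(0)\le C$ and some coefficient $K(|X_i|/h)|X_{i+1}|$ is at least $c_0c$. Applying (3.9) to the signs of the $X_{i+1}$ gives inconsistency. □

**Proof of Theorem 2.4.** Here $\nu=\theta d$. We may fix finite values of $s,p,q$ for which $\lambda_*=\min(\lambda_1,\lambda_2,\lambda_3)>0$ and $\theta d<\pi$. Fix $\eta'\in(d,\eta)$. By Lemma 3.3(a), almost surely for large $n$ and uniformly on $S$,

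$$D_n(x)\ge cnh^d,\qquad\sum_{i\le n}(1+\|x-X_i\|/h)^{-\eta'}\le Cnh^d.\tag{3.13}$$

So (3.7) holds with $\ell=h$, and only the first term of (3.4) needs attention.

Let $\chi$ be the Hölder exponent of $K$, and put $R=N^\delta$ and $\varrho=R^{-\eta/\chi}$. Let $\varphi$ be a smooth probability density supported in the unit ball. Define $\tilde K$ as the convolution of $K1_{\mathbb B(R)}$ with $\varrho^{-d}\varphi(\cdot/\varrho)$. Treating $\|y\|\le R-1$ and $\|y\|>R-1$ separately gives
$$|K(y)-\tilde K(y)|\le CR^{\eta'-\eta}(1+\|y\|)^{-\eta'}.$$
Since all moments are finite, $\max_{i\le N}|\varepsilon_i|\preceq1$. By (3.13), replacing $K$ by $\tilde K$ therefore changes the error sum by $o(nh^d)$.

The kernels $\varrho^d\tilde K$ take values in $[0,1]$, are uniformly Lipschitz, have bounded $\|\cdot\|_*$, and are dominated by $C(1+\|y\|)^{-\eta}$. Lemma 3.4 applies to them with $u=CN^{-\theta d}$ and gives
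$$\Big|\sum_{i\le n}\varepsilon_i\tilde K\Big(\frac{x-X_i}h\Big)\Big|\preceq\varrho^{-d}N^{1-\theta d-\lambda_*}.$$
For small $\delta$, this sum is $o(nh^d)$ almost surely, uniformly on $S$. □
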